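# One-Sided Partially Observable Stochastic Games with Short Point-Based Certificates Are Lattice-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search value iteration (HSVI) solves a discounted one-sided partially observable stochastic game by building a certificate of its value: α-vectors for a lower bound and belief points for an upper bound. It can scale only when a short certificate exists. We ask whether this is enough for *any* algorithm to approximate the value efficiently. We show that (1) it is not, unless the gap closest vector problem in dimension $d$ with factor $24d^{3/2}$ is solvable in polynomial time. For discount factors inverse-polynomially close to 1, this holds at inverse-polynomial precision even with just two belief points, or with just one α-vector. It holds at constant relative precision with polynomially many of both. (2) For every fixed discount factor, expanding the game tree has an essentially optimal running time on games with short certificates, unless learning with errors has a subexponential algorithm. (3) If both parts of the certificate have constant size, the value can be approximated in polynomial time by linear programming, although finding a certificate is NP-hard.

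## Introduction

In many security problems a defender acts repeatedly, sees little, and faces an attacker who may see everything. One-sided partially observable stochastic games (one-sided POSGs) model this situation. Horák, Bošanský, and Pěchouček (2017) extended the HSVI algorithm from partially observable Markov decision processes (POMDPs) to these games and applied it to pursuit-evasion, search and patrolling.

Their convergence proof packs spheres into the belief simplex, which gives a bound exponential in the number of states. Their experiments nevertheless handle thousands of states, and they propose better heuristics as the way to scale further. This proposal rests on the hope that a game can be solved quickly whenever few beliefs and few α-vectors matter.

The hope can be stated exactly. When HSVI stops, its vectors and points form a *certificate* of the value, which can be checked by linear programming. We show that the size of the shortest certificate is, up to polynomial factors, the number of updates needed by an ideal heuristic that may update any belief. *Can the value of a game with a short certificate be approximated efficiently?*

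Standard hardness results do not answer this question. For such games both lower and upper bounds on the value have short proofs, so a many-one reduction from an NP-complete problem would imply NP = coNP. Turn-based stochastic games with perfect information share this property (Condon 1992), and a quasi-polynomial algorithm for them has recently been reported (OpenAI 2026).

Our main contribution is a negative answer under a standard lattice assumption. We give a deterministic reduction from the closest vector problem, with a polynomial approximation factor, to games that have *exact* certificates of polynomial size. The precision and $1-\gamma$ are inverse-polynomial, and the reduction works for each of two simple kinds of games.

- In a *type-choice game*, the attacker secretly picks a permanent type and a repeated game follows. Under her optimal strategy only **two beliefs** occur, whatever the defender does.
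- In a *timing game*, the attacker waits and launches one attack lasting two stages, as in patrolling. It is optimal for the defender to repeat one mixed action, so **one α-vector** suffices.

Either property makes a POMDP trivial, so the difficulty comes from the opponent.

First, we define certificates and relate them to point-based updates. Second, we turn systems of bounded integer equations into games. A solution gives a strategy to one player, and an unsolvable signed sum of the equations gives a small strategy to the other. Third, we derive hardness from lattice problems, including a version for fixed discount factors that assumes subexponential hardness of learning with errors. Finally, we show that one part of the certificate must grow for hardness to occur. With $N$ vectors and $M$ points, linear programs of size $(|G|+N)^{O(NM)}$ approximate the value.

## Related Work

HSVI originates with Smith and Simmons (2004). The journal version of the algorithm for games (Horák et al. 2023) shows that its bounds justify themselves through one-stage inequalities. Our certificates are these inequalities.

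The closest work on the source of tractability is by Hsu, Lee, and Rong (2007). They approximate a POMDP in time polynomial in the covering number of its reachable beliefs. They also show that finding a policy is NP-hard when only the beliefs reachable under an optimal policy have a small cover. Optimizing a memoryless randomized controller is NP-hard as well (Vlassis, Littman, and Barber 2012). Worst-case classifications are known for POMDPs (Papadimitriou and Tsitsiklis 1987) and for an opponent who only selects the environment (Brice et al. 2026; Bovy et al. 2026). None of these hardness results concerns instances promised to have short certificates on both sides of the value.

Our question is an analogue of *weak automatability* in proof complexity. Beckmann, Pudlák, and Thapen (2014) connected that notion to positional strategies in games. Cryptographic obstacles to it are known for strong proof systems (Bonet, Pitassi, and Raz 2000; Arteche, Carenini, and Gray 2024).

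We use three earlier ideas. A short dual vector witnesses that a point is far from a lattice (Håstad 1988; Banaszczyk 1993). Quadratic inequalities can track the partial sums of a knapsack equation (Grigoriev, Hirsch, and Pasechnik 2002). And a search for refutations can separate two incompatible existential statements without finding a witness for either (Bonet, Pitassi, and Raz 2000). To our knowledge, the resulting constructions and algorithm for games are new.

## Two-Player One-Sided POSGs

A game $G$ has finite sets of states $\mathcal S$, actions $\mathcal A_1,\mathcal A_2$ and observations $\mathcal O$, an initial belief $b^0$, and a discount factor $\gamma\in(0,1)$. In state $s$ the players simultaneously choose $a$ and $a'$. Player 1 earns $\mathcal R(s,a,a')$, and an observation $o$ and next state $s'$ are drawn with probability $\mathcal T_{s,a,a'}(o,s')$. Player 1 maximizes the expected discounted reward and sees only his actions and observations. Player 2 minimizes it and sees the whole past.

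All data are rational, and $|G|$ is their encoding length. Let $L=\min\mathcal R/(1-\gamma)$ and $U=\max\mathcal R/(1-\gamma)$. We identify a state with the belief concentrated on it.

At a belief $b$, a stage strategy $\pi_2:\mathcal S\to\Delta(\mathcal A_2)$ and an action $a$ determine an expected reward $r(a)$, observation probabilities $p(o|a)$ and posterior beliefs $b^{a,o}$. The value backup operator is

$$[Hv](b)=\min_{\pi_2}\max_a\Big(r(a)+\gamma\sum_o p(o|a)\,v(b^{a,o})\Big).\tag{1}$$

It is monotone, and $H(v+c)=Hv+\gamma c$ for constants $c$. We use two known facts (Horák et al. 2023). The value function $v^*$ satisfies $Hv^*=v^*$. It is also a supremum of linear functions with coefficients in $[L,U]$, and hence convex and $(U-L)/2$-Lipschitz in the $\ell_1$ norm.

## Certificates of the Value

For nonempty finite sets $\Gamma\subseteq[L,U]^{\mathcal S}$ and $\Upsilon=\{(b_j,y_j)\}\subseteq\Delta(\mathcal S)\times\mathbb R$, put

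$$\underline v_\Gamma(b)=\max_{\alpha\in\Gamma}\langle\alpha,b\rangle,\qquad
\overline v_\Upsilon(b)=\min_{\mu\in\Delta(\Upsilon)}\Big(\sum_j\mu_jy_j+\frac{U-L}{2}\Big\|b-\sum_j\mu_jb_j\Big\|_1\Big).$$

These are the bounds of HSVI, with the $\ell_1$ envelope of its journal version.

**Definition 1** (Certificate). *The set $\Gamma$ is a lower certificate if every $\alpha\in\Gamma$ has a mixed action $\pi\in\Delta(\mathcal A_1)$ and continuations $\alpha^{a,o}\in\operatorname{conv}\Gamma$ such that, for all $s,a'$,*

$$\alpha(s)\le\sum_a\pi(a)\Big(\mathcal R(s,a,a')+\gamma\sum_{o,s'}\mathcal T_{s,a,a'}(o,s')\,\alpha^{a,o}(s')\Big).\tag{2}$$

*The set $\Upsilon$ is an upper certificate if $[H\overline v_\Upsilon](b_j)\le y_j$ for all $j$. A certificate is a pair of such sets, and its gap is $\overline v_\Upsilon(b^0)-\underline v_\Gamma(b^0)$. It is exact if the gap is zero.*

**Lemma 1.** *Lower and upper certificates satisfy $\underline v_\Gamma\le v^*\le\overline v_\Upsilon$.*

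*Proof.* Averaging (2) gives $\underline v_\Gamma\le H\underline v_\Gamma$. Thus $e=\max(\underline v_\Gamma-v^*)$ satisfies $e\le\gamma e$, and $e\le0$.

For $e'=\max(v^*-\overline v_\Upsilon)$, convexity and Lipschitz continuity of $v^*$ give

$$e'\le\max_j\big(v^*(b_j)-y_j\big)\le\max_j\,[Hv^*-H\overline v_\Upsilon](b_j)\le\gamma e'.\qquad\square$$

### Certificates and Point-Based Updates

HSVI starts with the vector of the uniform strategy and with the vertices of the simplex, valued by the perfect-information game. An update at $b$ adds the point $(b,[H\overline v_\Upsilon](b))$. It also adds a vector $\alpha\in[L,U]^{\mathcal S}$ that satisfies (2) and $\langle\alpha,b\rangle=[H\underline v_\Gamma](b)$.

**Theorem 1.** *(i) After $k$ updates at arbitrary beliefs, the sets form a certificate with at most $k+1$ vectors and $k+|\mathcal S|$ points.*

*(ii) Suppose $G$ has a certificate $(\Gamma^*,\Upsilon^*)$ with $N$ vectors, $M$ points and gap $\epsilon$. For every $\eta>0$, beliefs in $\Delta(\mathcal S)$ can be chosen adaptively so that the gap is at most $\epsilon+\eta$ after*

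$$(N+M)\cdot\operatorname{poly}\big(\log|\mathcal S|,\ (U-L)/\eta,\ 1/(1-\gamma)\big)$$

*updates, however ties in the updates are broken.*

*Proof.* (i) The initial sets satisfy Definition 1 by the Bellman and Shapley equations. Adding vectors enlarges $\operatorname{conv}\Gamma$ and adding points lowers $\overline v_\Upsilon$, so all conditions persist.

(ii) Suppose $\overline v_\Upsilon\le\overline v_{\Upsilon^*}+e'$. Updating at each point of $\Upsilon^*$ adds it with a value too large by at most $\gamma e'$. Such a sweep replaces $e'$ by $\gamma e'$.

Suppose $\underline v_\Gamma\ge\underline v_{\Gamma^*}-e$, and fix $\alpha\in\Gamma^*$. An update at any $b$ returns $\alpha'$ with $\langle\alpha'-\alpha,b\rangle\ge-\gamma e$. Choose successive beliefs by the Hedge algorithm, with states as experts and loss vectors $\alpha'-\alpha$. Its average regret is at most $\eta'$ after $O(1+((U-L)/\eta')^2\log|\mathcal S|)$ rounds (Freund and Schapire 1997). The average of the returned vectors is then at least $\alpha-\gamma e-\eta'$ in every coordinate. A sweep over $\Gamma^*$ thus replaces $e$ by $\gamma e+\eta'$.

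Initially $e=e'=U-L$. Take $\eta'=(1-\gamma)\eta/4$ and perform $k$ sweeps of both kinds, where $\gamma^k(U-L)\le\eta/4$. □

The games that an ideal heuristic could solve are therefore described by the following problem.

**Definition 2** (Certified value problem). *The input is a game $G$ with rewards in $[-1,1]$, a precision $\epsilon>0$, and positive integers $N,M$. It is promised that $G$ has a certificate with at most $N$ vectors, at most $M$ points and gap at most $\epsilon$. The task is to output $v^*(b^0)$ within $2\epsilon$. The size of the instance is*

$$K=|G|+N+M+1/\epsilon+1/(1-\gamma).$$

## From Equations to Games

A *system* $I$ has unknowns $x_1,\dots,x_h$, with $x_k$ ranging over a nonempty finite set $X_k$. Its *literals* are $\Lambda=\{(k,u):u\in X_k\}$, and $k$ is the *index* of $(k,u)$. The system specifies a table $f:\Lambda\to\mathbb Z^m$. An assignment $x$ is a *solution* if

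$$\sum_{k=1}^h f(k,x_k)=0.$$

Constant terms can be absorbed into the first unknown. Let $B\ge1$ be the largest absolute entry of the table, and let $W=|\Lambda|+m+B$.

**Definition 3** (Refuter). *A refuter is a matrix $Z\in\{-1,0,1\}^{m'\times m}$, with $m'\le m$, such that $Z\sum_kf(k,x_k)\ne0$ for every assignment $x$. It is simple if $m'=1$.*

Every unsolvable system has the identity matrix as a refuter. The games below depend only on $I$ and $\gamma$. Solutions and refuters are used only to exhibit certificates.

### Tests and Potentials

Let $\Omega=\Lambda^2\times\Lambda$, with elements $\omega=(t,\ell)$, where $t=(t_1,t_2)$. For an assignment $x$, let $\chi_x$ be the uniform distribution on its $h$ literals. Write $\mathbb E_x$ for expectation when $t_1,t_2,\ell$ are drawn independently from $\chi_x$. A function $D:\Omega\to\mathbb R$ is *fair* if $\mathbb E_xD=0$ for every assignment $x$, whether or not it is a solution.

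The space of fair functions can be computed in polynomial time. Fix a default value for each unknown. As a function of $x$, the mean $\mathbb E_xD$ is a linear combination of products of at most three indicators $\mathbf 1[x_k=u]$, with distinct $k$ and non-default $u$. If some coefficient is nonzero, choose an inclusion-minimal such product and set all other unknowns to their defaults. The mean is then nonzero. Hence fairness only needs to be checked at assignments with at most three non-default values.

Gaussian elimination now gives the orthogonal projection matrix $\Pi$ onto the fair functions. Its columns $\Pi_\omega$ are fair and have entries in $[-1,1]$. Define the set of *tests*

$$\mathcal D=\{0\}\cup\{\pm\Pi_\omega:\omega\in\Omega\}\cup\{(t,\ell)\mapsto\pm f_i(t_1)f_{i'}(t_2)/B^2:\ i,i'\le m\}.$$

**Lemma 2.** *(i) If $x$ is a solution, then $\mathbb E_xD=0$ for every $D\in\mathcal D$. (ii) Every fair $D$ belongs to $|\Omega|\,\|D\|_\infty\cdot\operatorname{conv}\mathcal D$.*

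*Proof.* (i) The columns of $\Pi$ are fair. For the other tests, $t_1$ and $t_2$ are independent and $\mathbb E_xf_i(t_1)=0$.

(ii) We have $D=\Pi D=\sum_\omega D(\omega)\Pi_\omega$, and $\mathcal D$ is symmetric and contains $0$. □

The next lemma is the core of both reductions. It converts a refuter into an automaton whose tests telescope to a positive gain. For a rational $\beta\in(0,1)$, put

$$\nu=\frac1{8h^2},\quad C=5h^2m^3B^2,\quad \xi=\frac{\nu}{2C|\Omega|},\quad \kappa=\frac{\beta}{\beta+h(1-\beta)},\quad \delta=\beta\xi\kappa^h.\tag{3}$$

**Lemma 3.** *Suppose $I$ has a refuter with $m'$ rows. There is a set of at most $1+(h+1)(2hmB+1)^{m'}$ nodes, divided into inner nodes and leaves. Each inner node $n$ has a successor $n\ell$ for every literal $\ell$, and each node has a potential $\varphi_n:\Lambda^2\to\mathbb R$, such that:*

1. *there is an inner start node $*$ with $\varphi_*\equiv\delta$;*
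2. *$\varphi_n\le0$ at leaves, and $\sum_t|\varphi_n(t)|\le\nu/2$ at all nodes;*
3. *at inner nodes, $D_n(t,\ell):=\varphi_n(t)-\beta\varphi_{n\ell}(t)$ belongs to $\nu\cdot\operatorname{conv}\mathcal D$.*

*Proof.* Besides $*$, the nodes are the pairs $(k,c)$ with $1\le k\le h+1$ and $c=\sum_{j<k}Zf(j,x_j)$ for some assignment $x$. The entries of $c$ are integers of absolute value at most $hmB$, which gives the count. The leaves are the nodes with $k=h+1$.

All successors of $*$ equal $(1,0)$. For an inner node $n=(k,c)$, put $n\ell=(k+1,c+Zf(\ell))$ if $\ell$ has index $k$, and $n\ell=n$ otherwise.

For $n=(k,c)$ define

$$u_n(\ell)=c+h\,\mathbf 1[\text{index of }\ell\ge k]\,Zf(\ell),\qquad Q_n(t)=\langle u_n(t_1),u_n(t_2)\rangle,$$

$$\varphi_n=\xi\kappa^{h+1-k}(1-Q_n).$$

Set $\varphi_*\equiv\delta$. The entries of $u_n$ are at most $2hmB$ in absolute value, so $|1-Q_n|\le C$. Thus $\|\varphi_n\|_\infty\le\xi C=\nu/(2|\Omega|)$ at every node. At a leaf, $Q_n=\|c\|_2^2\ge1$, because $c$ is a nonzero integer vector. This proves 1 and 2.

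Let $n=(k,c)$ be inner and let $x$ be any assignment. By independence,

$$\mathbb E_xQ_n=\Big\|c+\sum_{j\ge k}Zf(j,x_j)\Big\|_2^2 .$$

For each fixed $\ell$ in the support of $\chi_x$, this number is unchanged when $n$ is replaced by $n\ell$. The literal $\ell$ has index $k$ with probability $1/h$, so

$$\mathbb E_x\,\varphi_{n\ell}(t)=\Big(1-\frac1h+\frac1{h\kappa}\Big)\mathbb E_x\varphi_n=\frac1\beta\,\mathbb E_x\varphi_n .$$

Hence $D_n$ is fair. As $\|D_n\|_\infty\le\nu/|\Omega|$, Lemma 2(ii) gives 3.

At the start node,

$$D_*(t,\ell)=\delta\,Q_{(1,0)}(t)=\delta h^2\sum_{i,i'}(Z^{\mathsf T}Z)_{ii'}f_i(t_1)f_{i'}(t_2).$$

This is a combination of tests of total absolute weight at most $\delta h^2m^3B^2\le\nu$. □

We will use $\beta=\gamma$ and $\beta=\gamma(1-2\nu)$. If $\gamma=1-1/(4h^2)$, both choices have $\beta\ge1-1/(2h^2)$, so $\kappa\ge(1+1/h)^{-1}$ and $\kappa^h\ge1/3$. For arbitrary $\gamma$, both have $\kappa\ge\beta/h\ge\gamma/(2h)$. Therefore

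$$1/\delta\le\operatorname{poly}(W)\ \text{ if }\gamma=1-\tfrac1{4h^2},\qquad 1/\delta\le\operatorname{poly}(W)\,(2h/\gamma)^{h+1}\ \text{ always}.\tag{4}$$

In the following games the initial state is $s^0$, and $\bot$ is absorbing. Unspecified rewards are zero. An action of player 2 that is not listed at a state acts there as a copy of a listed action.

### Type-Choice Games

Take $\beta=\gamma$. The states are $s^0$, $\bot$ and the *types* $t\in\Lambda^2$. The actions of player 1 are the tests.

- In $s^0$, player 2 either chooses a type and moves there, or *quits*. Quitting gives reward $\gamma\delta$ and leads to $\bot$.
- In type $t$, player 2 announces a literal $\ell$ while player 1 chooses $D$. The reward is $D(t,\ell)$, the observation is $\ell$, and the state stays $t$.

All other transitions produce a blank observation.

**Lemma 4.** *The type-choice game has value $0$ if $I$ is solvable, and $\gamma\delta$ otherwise. It always has an exact certificate with two points. One vector suffices if $I$ is solvable, and $\operatorname{poly}(W)$ vectors suffice if $I$ has a simple refuter.*

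*Proof.* The zero vector satisfies (2), using the zero test and itself as continuation.

Let $x$ be a solution and $b_x=\chi_x\otimes\chi_x$. Take $\Gamma=\{0\}$ and $\Upsilon=\{(s^0,0),(b_x,0)\}$. In $s^0$, player 2 draws her type from $b_x$. At belief $b_x$, she draws $\ell$ from $\chi_x$ independently of her type. Every test then has expected reward zero by Lemma 2(i), and every posterior is $b_x$. So $\Upsilon$ is an upper certificate.

Now let $I$ have a refuter. Quitting justifies $\Upsilon=\{(s^0,\gamma\delta),(\bot,0)\}$. For each inner node of Lemma 3 define

$$\alpha_n(s^0)=\gamma\delta,\qquad\alpha_n(\bot)=0,\qquad\alpha_n(t)=\varphi_n(t),$$

and put $\alpha_n=0$ at leaves. For an inner node $n$, player 1 uses a mixture of tests with mean $D_n$. He continues with $\alpha_{n\ell}$ after observing $\ell$, and with $\alpha_*$ after a blank.

In $s^0$, both options of player 2 give $\gamma\delta$. In $\bot$, both sides of (2) are zero. In type $t$,

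$$\alpha_n(t)=D_n(t,\ell)+\gamma\varphi_{n\ell}(t)\le D_n(t,\ell)+\gamma\alpha_{n\ell}(t).$$

Thus the vectors form a lower certificate. In both cases the bounds agree at $s^0$, and Lemma 1 gives the value. □

Under the strategies of player 2 in this proof, only the two beliefs of $\Upsilon$ ever occur. A POMDP with only two reachable beliefs is simply a two-state MDP.

### Timing Games

Take $\beta=\gamma(1-2\nu)$. An *attack* is a function $F(\omega,t')$ of $\omega=(t,\ell)\in\Omega$ and $t'\in\Lambda^2$. The set $\mathcal F$ of attacks consists of

$$D(t',\ell)\quad(D\in\mathcal D)\qquad\text{and}\qquad\pm\big(\mathbf 1[t'=u]-\mathbf 1[t=u]\big)\quad(u\in\Lambda^2).$$

The states are $s^0$, $\bot$, a waiting state $s^w$, and the pairs $(F,\omega)$. There is only one observation. Player 1 chooses an element of $\Omega$ or *quits*.

- Quitting in $s^0$ gives reward $-\gamma\delta$ and leads to $\bot$. In all other states it acts as one fixed element of $\Omega$.
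- Suppose player 1 chooses $\omega$ in $s^0$ or $s^w$. Simultaneously, player 2 either waits, which leads to $s^w$, or launches an attack $F$, which leads to $(F,\omega)$.
- In $(F,\omega)$, the action $(t',\ell')$ gives reward $F(\omega,t')$ and leads to $\bot$.

**Lemma 5.** *The timing game has value $0$ if $I$ is solvable, and $-\gamma\delta$ otherwise. It always has an exact certificate with one vector. Three points suffice if $I$ is solvable, and $\operatorname{poly}(W)$ points suffice if $I$ has a simple refuter.*

*Proof.* Let $x$ be a solution. Waiting justifies the points $(s^0,0)$, $(s^w,0)$ and $(\bot,0)$. Let $\alpha$ vanish in these three states, and let $\alpha(F,\omega)$ be the mean of $F(\omega,t')$ for $t'\sim\chi_x^{\otimes2}$. When $\omega\sim\chi_x^{\otimes3}$ independently of $t'$, every attack has mean zero, by Lemma 2(i) or by symmetry. Hence $\alpha$ satisfies (2) with $\pi=\chi_x^{\otimes3}$ and itself as continuation.

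Now let $I$ have a refuter. Let $\alpha(s^0)=-\gamma\delta$, $\alpha(\bot)=0$, and $\alpha=-1$ elsewhere. This vector satisfies (2) with the action *quit* and itself as continuation.

For an inner node $n$ and $\omega=(t,\ell)$,

$$-\varphi_n(t)+\beta\varphi_{n\ell}(t')=\big(\varphi_n(t')-\varphi_n(t)\big)-D_n(t',\ell).\tag{5}$$

By Lemma 3, the first term on the right is in $(\nu/2)\operatorname{conv}\mathcal F$ and the second is in $\nu\operatorname{conv}\mathcal F$. Since $0\in\mathcal F=-\mathcal F$, the function (5) equals $2\nu\sum_Fp_n(F)F$ for a distribution $p_n$ on $\mathcal F$.

Let $b_{n,\omega}$ put mass $1-2\nu$ on $s^w$ and mass $2\nu p_n(F)$ on each $(F,\omega)$. Let $\Upsilon$ consist of

$$(s^0,-\gamma\delta),\quad(s^w,0),\quad(\bot,0),\quad\text{and}\quad\big(b_{n,\omega},-\varphi_n(t)\big)\ \text{ for inner }n\text{ and }\omega=(t,\ell).$$

Waiting justifies the points $s^w$ and $\bot$. In $s^0$, player 2 launches each $F$ with probability $2\nu p_*(F)$ and otherwise waits. An action $\omega$ then leads to $b_{*,\omega}$, whose listed value is $-\delta$. Quitting gives $-\gamma\delta$ directly. So this point is justified.

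At $b_{n,\omega}$, put $n'=n\ell$, and let player 1 choose $\omega'=(t',\ell')$. The expected immediate reward is (5). If $n'$ is inner, player 2 launches from $s^w$ with probabilities $2\nu p_{n'}(F)$. The next belief is $2\nu\,\bot+(1-2\nu)b_{n',\omega'}$, so the backup is at most

$$-\varphi_n(t)+\beta\varphi_{n'}(t')-\gamma(1-2\nu)\varphi_{n'}(t')=-\varphi_n(t).$$

If $n'$ is a leaf, she waits. The continuation value is at most zero and $\varphi_{n'}\le0$, so the same bound holds. Thus $\Upsilon$ is an upper certificate, and the bounds agree at $s^0$. □

In a POMDP, an exact certificate with one vector means that repeating some mixed action is optimal. Every finite sequence of actions from its support is then the beginning of an optimal policy. By discounting, repeating a single pure action is optimal, and the value is found by trying each action.

### Amplifying the Difference in Value

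**Lemma 6.** *In time $\operatorname{poly}(W)$ one can construct a game with rewards in $\{0,1\}$ and discount factor $\gamma'$, where $U=1/(1-\gamma')\le\operatorname{poly}(W)$. Its value is at most $0.01U$ if $I$ is solvable, and at least $0.99U$ otherwise. If $I$ is solvable or has a simple refuter, the game has an exact certificate of size $\operatorname{poly}(W)$.*

*Proof.* Let $G$ be the type-choice game with $\gamma=1-1/(4h^2)$, and let $v$ be its value. Put

$$\zeta=\frac{(1-\gamma)\gamma\delta}2,\qquad J=\lceil12/\zeta^2\rceil,\qquad\gamma'=1-\frac{1-\gamma}{200J},\qquad \sigma=\frac{\gamma'-\gamma}{1-\gamma}=1-\frac1{200J}.$$

The new game has states $(s,j,w)$, where $j\le J$ counts finished rounds and $w\le j$ counts wins. It starts in $(s^0,0,0)$.

For $j<J$ all rewards are zero. With probability $\gamma/\gamma'$ the transition and observation are those of $G$. Otherwise the round ends with an observed win or loss, where a win has probability $(1+\mathcal R(s,a,a'))/2$. The counters are then updated and $s$ is reset to $s^0$. States with $j=J$ are absorbing and pay $1$ per stage if $w\ge J(1+\zeta)/2$, and $0$ otherwise.

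Let $p=(1+(1-\gamma)v)/2$, which is $1/2$ or $1/2+\zeta$. Let $V(J,w)$ be the value of the absorbing state, and set

$$V(j,w)=\sigma\big(pV(j+1,w+1)+(1-p)V(j+1,w)\big).$$

Then $V$ is nondecreasing in $w$, and $V(0,0)/U=\sigma^J\Pr[\mathrm{Bin}(J,p)\ge J(1+\zeta)/2]$. By Hoeffding's inequality, this probability is at most $e^{-6}$ or at least $1-e^{-6}$, respectively. Since $\sigma^J\ge0.995$, it remains to certify $V(0,0)$ as the value.

Fix $j<J$ and $w$, and write $V_0=V(j+1,w)$ and $V_1=V(j+1,w+1)$. The nondecreasing affine map

$$\Psi(z)=\sigma\Big(V_0+(V_1-V_0)\frac{1+(1-\gamma)z}2\Big)$$

sends $v$ to $V(j,w)$ and sends $[-1/(1-\gamma),1/(1-\gamma)]$ into $[0,U]$. It satisfies

$$\Psi(R+\gamma z)=(\gamma'-\gamma)\Big(V_0+(V_1-V_0)\frac{1+R}2\Big)+\gamma\Psi(z).\tag{6}$$

The right side is exactly the one-stage backup in the new game.

Copy the certificate of Lemma 4 to the block $(j,w)$ and apply $\Psi$ to all its values. Extend the vectors by zero outside the block, where (2) holds by nonnegativity. After a win or loss, continue with the vector and point that certify $s^0$ in the next block. Within the block, (6) preserves the certificate inequalities. For the points, we use that every posterior in Lemma 4 is itself a listed point. Each absorbing block needs one vector and one point. The resulting certificate is exact and larger by a factor $O(J^2)$. □

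## Hardness of Games with Short Certificates

An instance of the gap closest vector problem (GapCVP) consists of an integer basis $v_1,\dots,v_d$ of a lattice $\mathcal L\subset\mathbb R^d$ with $d\ge2$, a target $\tau\in\mathbb Z^d$, and a rational $r>0$. It is *close* if $\operatorname{dist}(\tau,\mathcal L)\le r$, and *far* if $\operatorname{dist}(\tau,\mathcal L)>24d^{3/2}r$. The task is to distinguish these cases. No polynomial-time algorithm is known for any polynomial factor, and lattice-based cryptography relies on there being none.

Let $\mathcal L^*$ be the dual lattice, $\rho(A)=\sum_{a\in A}e^{-\pi\|a\|_2^2}$, and $\mathcal B$ the ball of radius $\sqrt d$ about the origin. Banaszczyk (1993, Lemma 1.5) proves bounds that imply, for every lattice and every shift,

$$\rho(\mathcal L\setminus\mathcal B)\le5^{-d}\rho(\mathcal L),\qquad\rho((\mathcal L-\tau)\setminus\mathcal B)\le2\cdot5^{-d}\rho(\mathcal L).\tag{7}$$

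**Lemma 7.** *A GapCVP instance can be converted in polynomial time into a system with polynomially bounded $W$. The system is solvable if the instance is close, and has a simple refuter if it is far.*

*Proof.* We first recall why a far instance has a vector $w\in\mathcal L^*$ with

$$\|w\|_2\le\frac1{24r\sqrt d},\qquad\operatorname{dist}(\langle w,\tau\rangle,\mathbb Z)\ge\frac16.\tag{8}$$

Scale $\mathcal L$ and $\tau$ by $1/(24dr)$, so that their distance exceeds $\sqrt d$. By Poisson summation, $\rho(\mathcal L-\tau)/\rho(\mathcal L)$ is the mean of $\cos(2\pi\langle w,\tau\rangle)$ when $w\in\mathcal L^*$ is drawn proportionally to $\rho$. By (7), this mean is at most $2\cdot5^{-d}$. If the cosine exceeded $1/2$ throughout $\mathcal L^*\cap\mathcal B$, the mean would be at least $\frac12-\frac32\cdot5^{-d}$, a contradiction. Undoing the scaling gives (8).

Let $v_1^*,\dots,v_d^*$ be the dual basis. List as $u_1,\dots,u_m$ the vectors $2^lv_j^*$ with $0\le l\le\log_2(1+\|v_j\|_1/r)$. A vector satisfying (8) has integer coordinates $\langle w,v_j\rangle$ of absolute value at most $\|v_j\|_1/r$. Binary expansion therefore writes it as $w=\sum_iz_iu_i$ with $z_i\in\{-1,0,1\}$.

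List as $E_1,\dots,E_{h_0}$ the standard unit vectors multiplied by the powers $2^l\le r$, $l\ge0$. Every integer vector of length at most $r$ has the form $e=\sum_kx_kE_k$ with $x_k\in\{-1,0,1\}$. Every vector of this form has length at most $2r\sqrt d$.

Let $q=24m(h_0+1)$. Obtain integers $a_{ik}$ and $c_i$ by multiplying the fractional parts of $\langle u_i,E_k\rangle$ and $\langle u_i,\tau\rangle$ by $q$ and rounding to the nearest integer. The system is

$$\sum_ka_{ik}x_k-c_i+qy_i+y_i'=0\qquad(i=1,\dots,m),\tag{9}$$

with $x_k\in\{-1,0,1\}$ and integers $|y_i|,|y_i'|\le h_0+1$. Its parameter $W$ is polynomial in the input length.

If the instance is close, choose $x$ so that $\tau-e\in\mathcal L$. Then $\langle u_i,e-\tau\rangle$ is an integer. Hence $\sum_ka_{ik}x_k-c_i$ is within $(h_0+1)/2$ of a multiple $qj$ with $|j|\le h_0+1$, and suitable $y_i,y_i'$ solve (9).

If the instance is far, take $w$ and $z$ as above. Suppose some assignment makes the $z$-weighted sum of the left sides of (9) vanish. Dividing by $q$ and reducing modulo 1 gives

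$$\operatorname{dist}(\langle w,e-\tau\rangle,\mathbb Z)\le\frac{m}{q}\cdot\frac32(h_0+1)=\frac1{16}.$$

Also $|\langle w,e\rangle|\le1/12$. Since $1/16+1/12<1/6$, this contradicts (8). So $z$ is a simple refuter. □

**Theorem 2.** *Unless GapCVP with factor $24d^{3/2}$ is solvable in polynomial time, the certified value problem has no algorithm polynomial in $K$. This holds even for exact certificates and under each of the following restrictions separately:*

*(a) the game is a type-choice game and $M=2$;*

*(b) the game is a timing game and $N=1$;*

*(c) the rewards are in $\{0,1\}$, and it suffices to distinguish a value at most $0.01U$ from a value at least $0.99U$.*

*Proof.* Apply Lemma 7. For (a) and (b), apply Lemma 4 or Lemma 5 with $\gamma=1-1/(4h^2)$ and $\epsilon=\gamma\delta/5$. Both close and far instances satisfy the promise, and $K$ is polynomial by (4). The two possible values differ by $\gamma\delta>4\epsilon$, so an answer decides the lattice instance. For (c), apply Lemma 6. □

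The reduction is deterministic and makes one call. A randomized or quantum solver would therefore give a lattice algorithm of the same kind.

### Fixed Discount Factors

For fixed $\gamma$, every game can be truncated after $O(\log(1/\epsilon))$ stages and solved in sequence form (Koller, Megiddo, and von Stengel 1996). This takes time $2^{O(\log^2K)}$ and makes no use of certificates.

We compare this bound with *learning with errors* (LWE; Regev 2009). Fix a prime $q\le d^{O(1)}$, let $m=\lceil(d+1)\log_2q\rceil+d$, and fix an error distribution on the integers in $[-E,E]$, where $mE<\lfloor q/2\rfloor$. Given uniform $a_1,\dots,a_m\in\mathbb Z_q^d$, the task is to distinguish $c_i=\langle a_i,s\rangle+e_i\bmod q$, for a secret $s$, from independent uniform $c_i$. For example, one may take $q\approx d^3$ and Gaussian errors of width $2\sqrt d$, truncated at $E=d$. No algorithm with time $2^{d^{1-\Omega(1)}}$ is known for these parameters.

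**Theorem 3.** *Fix a rational $\gamma\in(0,1)$ and $c\in(0,1]$. Suppose the certified value problem with discount factor $\gamma$ is solvable in time $2^{O((\log K)^{2-c})}$, even only for exact certificates under restriction (a), or under restriction (b). Then LWE with the above parameters is solvable with error probability at most $2^{1-d}$ in time $2^{O(d^{1-c/2}\log^3d)}$.*

*Proof.* Represent residues by $0,\dots,q-1$ and form the system

$$\langle a_i,s\rangle+e_i-c_i-qy_i=0\qquad(i=1,\dots,m),$$

with integer unknowns $0\le s_k<q$, $|e_i|\le E$ and $-1\le y_i\le dq$. LWE samples give a solvable system.

For uniform samples, the sums $\sum_iz_i(a_i,c_i)\bmod q$, indexed by nonzero $z\in\{0,1\}^m$, are uniform and pairwise independent. By Chebyshev's inequality, one of them equals $(0,\lfloor q/2\rfloor)$, except with probability at most $q^{d+1}/(2^m-1)\le2^{1-d}$. Such a $z$ is a simple refuter, since $|\sum_iz_ie_i|<\lfloor q/2\rfloor$ for every assignment.

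There are $O(d\log d)$ unknowns, each with $d^{O(1)}$ values. Merge them into $h=O(\sqrt{d\log d})$ groups of $O(\sqrt{d\log d})$ unknowns, and treat each group as one unknown. Solutions and refuters are preserved.

Apply Lemma 4 or Lemma 5 with $\epsilon=\gamma\delta/5$. By the second bound in (4), $\log K=O(\sqrt d\log^{3/2}d)$. Running the assumed algorithm up to its time bound distinguishes the two distributions in the stated time. □

### Consequences under P ≠ NP

**Corollary 1.** *If $\mathrm P\ne\mathrm{NP}$, neither task below can be performed in time polynomial in $|G|$, $1/\epsilon$ and $1/(1-\gamma)$.*

*(i) Approximating the value within $\epsilon$ for games that have an exact certificate with two points and any number of vectors, or with one vector and any number of points.*

*(ii) Producing a certificate of gap at most $\epsilon$ for games that have an exact certificate with one vector and two points.*

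*Proof.* The NP-complete exact cover problem asks whether a system with binary unknowns and $B=1$ is solvable. Take $\gamma=1-1/(4h^2)$ and $\epsilon=\gamma\delta/5$. Part (i) follows from Lemmas 4 and 5.

For (ii), run the algorithm on the type-choice game up to its time bound. Accept if it returns a valid certificate with upper bound at most $\epsilon$, which is checked by linear programming. By Lemmas 1 and 4, this happens exactly when the system is solvable. □

## Algorithm for Certificates of Constant Size

Corollary 1(ii) applies to HSVI with every heuristic. We now show that the *value* of a game with a constant-size certificate can nevertheless be approximated in polynomial time.

Given $N$ and a threshold $\theta$, introduce variables $\alpha_i(s)$, $\pi_i(a)\ge0$ and $\lambda_i(a,o,i')\ge0$, for $i,i'\le N$. The *equality axioms* are

$$\sum_a\pi_i(a)=1,\qquad\sum_{i'}\lambda_i(a,o,i')=\pi_i(a).$$

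The *inequality axioms* are $1\ge0$, $L\le\alpha_i(s)\le U$, $\langle\alpha_1,b^0\rangle\ge\theta$, and

$$\alpha_i(s)\le\sum_a\pi_i(a)\mathcal R(s,a,a')+\gamma\sum_{a,o,s',i'}\mathcal T_{s,a,a'}(o,s')\,\lambda_i(a,o,i')\,\alpha_{i'}(s').\tag{10}$$

The input may include a rational upper certificate $\Upsilon_0$, such as perfect-information bounds at the vertices. Otherwise put $\Upsilon_0=\emptyset$. We add the axioms $\langle\alpha_i,b\rangle\le y$ for $(b,y)\in\Upsilon_0$.

Write the axioms as polynomials required to be zero or nonnegative. Let $\mathcal C_k$ be the convex cone generated by

- inequality axioms multiplied by monomials in $\pi,\lambda$ of degree at most $k$, and
- equality axioms multiplied by arbitrary polynomials of degree at most $k$.

This is a relaxation in the style of Sherali and Adams (1990). Whether $-1\in\mathcal C_k$ is a linear feasibility problem in the multipliers.

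> **Data:** Game $G$, set $\Upsilon_0$, integers $N,M\ge1$, precision $\eta\in(0,1)$
> **Result:** Estimate of the value
> 1. $\theta_-\leftarrow L$, $\theta_+\leftarrow U$
> 2. **while** $\theta_+-\theta_->\eta$ **do**
> 3. &emsp; $\theta\leftarrow(\theta_-+\theta_+)/2$
> 4. &emsp; **if** $-1\in\mathcal C_{NM}$ for threshold $\theta$ **then** $\theta_+\leftarrow\theta$ **else** $\theta_-\leftarrow\theta$
> 5. **return** $\theta_-$
>
> **Algorithm 1:** Approximating the value without finding a certificate

### Correctness of the Algorithm

We use a consequence of the all-minors matrix-tree theorem (Chaiken 1982). Let a square matrix have off-diagonal entries $-P_{uv}$ and row sums $e_u$. Then its determinant and all entries of its adjugate are polynomials with nonnegative coefficients in the $P_{uv}$ and $e_u$. The determinant contains the term $\prod_ue_u$.

**Lemma 8.** *If an upper certificate $\Upsilon$ has $|\Upsilon\setminus\Upsilon_0|\le M$ and $\overline v_\Upsilon(b^0)<\theta$, then $-1\in\mathcal C_{NM}$.*

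*Proof.* Write $f\preceq_kf'$ for $f'-f\in\mathcal C_k$, and $\overline v=\overline v_\Upsilon$. Let $j,j'$ range over $\Upsilon\setminus\Upsilon_0$, and put $g_{ij}=\langle\alpha_i,b_j\rangle-y_j$.

For a belief $b$, let $\mu(b)$ be optimal weights in the definition of $\overline v(b)$. The axioms $L\le\alpha_i\le U$ give $\langle\alpha_i,z\rangle\preceq_0(U-L)\|z\|_1/2$ for every $z$ with coordinate sum zero. Together with the axioms for $\Upsilon_0$, this yields

$$\langle\alpha_i,b\rangle-\overline v(b)\preceq_0\sum_j\mu_j(b)\,g_{ij}.\tag{11}$$

For each $j$, choose a stage strategy of player 2 at $b_j$ whose rewards, probabilities and posteriors satisfy

$$r_j(a)+\gamma\sum_op_j(o|a)\,\overline v(b_j^{a,o})\le y_j\quad\text{for all }a.\tag{12}$$

Average (10) using $b_j$ and this strategy. Apply (11) to each posterior, multiplied by $\lambda_i(a,o,i')$. Then use the equality axioms and (12), multiplied by $\pi_i(a)$. The result is

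$$g_{ij}\preceq_1\sum_{i',j'}P_{ij,i'j'}\,g_{i'j'},\qquad P_{ij,i'j'}=\gamma\sum_{a,o}\lambda_i(a,o,i')\,p_j(o|a)\,\mu_{j'}(b_j^{a,o}).$$

Define also

$$e_{ij}=1-\gamma+\gamma\sum_{a,o,i'}\lambda_i(a,o,i')\,p_j(o|a)\Big(1-\sum_{j'}\mu_{j'}(b_j^{a,o})\Big).$$

All $P_{uv}$ and $e_u$ are polynomials in $\lambda$ of degree at most one with nonnegative coefficients. Modulo the equality axioms, $e_u+\sum_vP_{uv}=1$.

Let $A$ have off-diagonal entries $-P_{uv}$ and row sums $e_u$. Its order is at most $NM$, and the preceding relations give $(Ag)_u\preceq_10$. The entries of its adjugate have nonnegative coefficients and degree at most $NM-1$. Multiplying by the adjugate therefore gives

$$\det(A)\,g_u\preceq_{NM}0\quad\text{for all }u.$$

The threshold axiom and (11) give $\theta-\overline v(b^0)\preceq_0\sum_j\mu_j(b^0)g_{1j}$. Multiplying by $\det A$, we obtain

$$(\theta-\overline v(b^0))\det A\preceq_{NM}0 .$$

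The polynomial $\det A$ has nonnegative coefficients and a positive constant term, because every $e_u$ has constant term $1-\gamma$. (For an empty matrix it is $1$.) Its other terms belong to $\mathcal C_{NM}$ by the axiom $1\ge0$. Hence $\mathcal C_{NM}$ contains a negative constant. □

**Theorem 4.** *Algorithm 1 runs in time $(|G|+|\Upsilon_0|+N)^{O(NM)}\operatorname{poly}(\log(2/\eta))$, where $|\Upsilon_0|$ denotes encoding length. For every certificate with $|\Gamma|\le N$ and at most $M$ points outside $\Upsilon_0$, its output satisfies*

$$\underline v_\Gamma(b^0)-\eta\le\theta_-\le\overline v_\Upsilon(b^0).$$

*In particular, the certified value problem is solvable in polynomial time for fixed $N$ and $M$.*

*Proof.* If $\theta\le\underline v_\Gamma(b^0)$, the certificate $\Gamma$ gives a solution of the axioms, with vectors repeated if necessary. Lemma 1 supplies the axioms for $\Upsilon_0$. Every member of $\mathcal C_{NM}$ is nonnegative at this solution, so $-1\notin\mathcal C_{NM}$. Thus $\theta_+\ge\underline v_\Gamma(b^0)$ throughout the run. Lemma 8 similarly maintains $\theta_-\le\overline v_\Upsilon(b^0)$. The stopping condition gives the stated bounds.

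Each linear program matches coefficients of polynomials of degree at most $NM+2$ in $\operatorname{poly}(|G|,N)$ variables, which gives the running time. For the last claim, take $\eta=\min(\epsilon,1/2)$ and apply Lemma 1. □

## Conclusions

Under the lattice assumption of Theorem 2, games that an ideal heuristic could solve with polynomially many updates do not form a tractable class. Bounding both parts of the certificate by constants gives a polynomial algorithm for the value. Bounding only one part does not, even when the other has polynomial size. A general explanation of the practical success of HSVI therefore needs structure beyond the number of relevant beliefs and α-vectors.

The results have limits. The hardness statements are conditional, and our games have specially designed rewards. We do not prove hardness for pursuit-evasion or patrolling on graphs, nor for POMDPs with polynomial certificates. Algorithm 1 returns only a value, and its linear programs are too large for practical use beyond very small $N$ and $M$.
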